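\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Distributed Estimation of Linear Functionals:\\ A Modulus of Continuity for One-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob observe the two coordinates of an unlimited i.i.d.\ sequence whose marginals they know. They share a random seed, and Alice sends $k$ bits to Bob, who estimates a real functional of the joint law. We determine the minimax root mean squared error, to within a factor of $13$ in each direction, for every $k$, every weakly closed convex family that contains the independent law, and every weakly continuous affine functional. The answer is the modulus of continuity of the functional at $1/\sqrt{k}$, in a single-letter metric that measures Hellinger distance per unit of communication. This is a two-party counterpart of the Donoho--Liu theorem, with bits in place of samples. It is attained by sending the index of a single block of samples. We then evaluate the modulus for the correlation $\E XY$ over all couplings of two arbitrary real marginals, subject only to integrability, and obtain the minimax error up to absolute constants in terms of their quantiles. The formula is strongly asymmetric. Under moment bounds of order $p>1$ for Alice and $q$ for Bob, with $1/p+1/q\le 1$, the worst-case error is of order $k^{-\min\{1/2,\,1-1/q\}}$.
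\end{abstract}

\section{Introduction and Main Results}
For a linear functional of an unknown distribution in a convex family, the difficulty of centralized estimation has a geometric description. Donoho and Liu~\cite{DL} showed that the minimax error from $n$ samples is governed by the largest change in the functional between two members of the family at Hellinger distance $1/\sqrt n$. When the coordinates of each sample are held in different places, the scarce resource may be communication and not data. Optimal errors in that setting have so far been found one model at a time. Our aim is a general principle of the Donoho--Liu type.

We work in the regime introduced by Hadar and Shayevitz~\cite{HS}. Pairs $(X_i,Y_i)$ are drawn i.i.d.\ from an unknown law $P$ in a family $\F$, with no limit on their number. Alice sees the $X_i$ and Bob sees the $Y_i$. Alice sends $k$ bits, and Bob estimates a real number $\theta(P)$. Since local data are free, we take the marginals $\mu$ and $\nu$ to be known and common to all members of $\F$. We also give the parties a shared random seed. Let $\Err_k$ denote the minimax root mean squared error.

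For the correlation $\theta=\E XY$, it was shown in~\cite{HS} that sending the index of one large sample gives an error of order $1/\sqrt k$ in the Gaussian case. The central limit theorem carries this to other laws under moment conditions, and some heavy-tailed families allow an exponentially small error. That paper closes by asking how lower bounds on the error depend on $k$ and on the richness of the family. We answer this question for convex families that contain the independent law.

The relevant metric is the following. By selecting among her samples, Alice can make a chosen sample follow a law $\mu'$ in place of $\mu$, at a cost of about $D(\mu'\|\mu)$ nats. Bob's matching sample then follows the law $\mu'P_{Y|X}$ obtained by passing $\mu'$ through the channel $P_{Y|X}$. Writing $h$ for the Hellinger distance, define
\begin{align}
\Delta^2(P,Q)&=\sup_{\mu'}\frac{h^2(\mu'P_{Y|X},\,\mu'Q_{Y|X})}{D(\mu'\|\mu)},\label{eq:Delta}\\
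\omega(\delta)&=\sup\{|\theta(P)-\theta(Q)| : P,Q\in\F,\ \Delta(P,Q)\le\delta\}.\label{eq:omega}
\end{align}
Both definitions involve a single pair $(X,Y)$. Suppose that $\F$ is convex and weakly closed, that it contains $\mu\otimes\nu$, and that $\theta$ is affine and weakly continuous. In Section~\ref{s:general} (Theorems~\ref{thm:upper} and~\ref{thm:lower}) we prove that for every $k\ge1$,
\begin{align}\label{eq:main}
\frac1{13}\,\omega\!\left(\frac1{\sqrt k}\right)\ \le\ \Err_k\ \le\ 13\,\omega\!\left(\frac1{\sqrt k}\right).
\end{align}
The alphabets are arbitrary Polish spaces, and the family may be nonparametric. In the scheme that gives the upper bound, Alice sends the index of one block of samples and Bob evaluates an additive statistic on his side of that block. So the idea in~\cite{HS} of transmitting only an index is optimal, up to a constant, for all these problems. The lower bound rests on an approximate tensorization inequality (Theorem~\ref{thm:tensor}). It implies in particular that the error for a nonconstant functional on such a family never decays faster than $1/\sqrt k$.

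In Section~\ref{s:corr} we return to $\theta=\E XY$ and let $\F$ consist of all couplings of two real marginals. Let $x_i$ and $y_i$ be the lengths of the central quantile intervals of $X$ and $Y$ that leave out probability $2^{-i}$. Assuming only that the marginals are integrable and that $\sum_i2^{-i}x_iy_i<\infty$, Theorem~\ref{thm:corr} gives, up to absolute constants,
\begin{align*}
\sqrt k\,\Err_k\ \asymp\ \sum_i2^{-i}x_i\Big(\sum_{i-k<j\le i}y_j^2\Big)^{\frac12}+\sup_\gamma\sum_i2^{-i}x_i\Big(\sum_{i\le j\le i+\log k}\gamma_{ij}2^{i-j}y_j^2\Big)^{\frac12},
\end{align*}
where $\gamma$ ranges over nonnegative arrays with $\sum_i\gamma_{ij}\le1$. The two parties enter this formula very differently. For Pareto tails with exponents $a$ for Alice and $b$ for Bob, where $1/a+1/b<1$, the mean squared error is of order $1/k$ if $b>2$, of order $(\log k)/k$ if $b=2$, and of order $k^{-2(1-1/b)}$ if $b<2$. The rate does not depend on $a$, even when Alice's variance is infinite.

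Section~\ref{s:other} contains two further applications. The first is the estimation of a H\"older density at a point. The second identifies, among the problems covered by~\eqref{eq:main}, the collections that can be solved with a uniformly bounded number of bits, with or without interaction.

\subsection{Related Work}
Estimation from compressed remote data goes back to Zhang and Berger~\cite{ZB} and to Ahlswede and Burnashev~\cite{AB}, who studied parametric models at a fixed number of bits per sample. A basic obstacle there is that Fisher information does not tensorize in the naive way. As recounted in~\cite{HLPS}, a flaw in the tensorization argument of~\cite{AB} was pointed out by Han and Amari~\cite{HA}. For unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} proved that the minimax mean squared error for Gaussian and binary correlations is $(1+o(1))/(2k\ln2)$, even with interaction. This settled the Gaussian conjecture of~\cite{HS}. Liu~\cite{Liu} found the one-way and interactive rates for estimating a smooth joint density at a point. Sahasranand and Tyagi~\cite{ST} studied high-dimensional correlation testing, and Rahmani, Yassaee and Aref~\cite{RYA} studied sub-Gaussian covariance matrices. The works~\cite{HLPS,Liu} are the closest to ours. Their lower bounds treat particular families, by comparison with or reduction to an independent pair. To reach~\eqref{eq:main} we must compare two dependent laws, whose difference may be singular with respect to $\mu\otimes\nu$.

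The exponents in our moment corollary agree with those found by Andoni, B{\l}asiok and Filtser~\cite{ABF}, up to a logarithmic factor, for the inner product of two fixed vectors in dual $\ell_p$ spaces. Gopalan \emph{et al.}~\cite{GMRSW} study expectations under a product of two privately known distributions, where there is no dependence to learn.

Our method draws on several known ideas. The use of a minimax theorem to turn two-point bounds into affine estimators is due to Juditsky and Nemirovski~\cite{JN} and Polyanskiy and Wu~\cite{PW}. Rohde and Steinberger~\cite{RS} obtained a Donoho--Liu theory under local privacy. Changing the law of a sample by sending an index, at a cost close to the relative entropy, is the rejection sampling principle of Harsha \emph{et al.}~\cite{HJMR}. The ratio~\eqref{eq:Delta} is a two-channel relative of the strong data processing constant~\cite{AG}, and the auxiliary variables in Subsection~\ref{ss:tensorproof} are of the kind used by Csisz\'ar and K\"orner~\cite{CK}.

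\subsection{Notations and preliminaries}
Information is measured in nats, and $\log$ is the binary logarithm. The letters $C$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants are absolute unless we say otherwise.

Let $\mu,\nu$ be Borel probability measures on Polish spaces, let $\Pi(\mu,\nu)$ be the set of their couplings, and let $\F\subseteq\Pi(\mu,\nu)$ be nonempty. In a \emph{$k$-bit protocol}, the parties share a seed $R$ that takes values in a Polish space and is independent of the data. Alice computes a binary string $M$ from $(R,X_1,X_2,\dots)$, using a code that is prefix-free for each value of $R$ and has expected length at most $k$. Bob computes $\hat\theta$ from $(R,M,Y_1,Y_2,\dots)$. For integers $k\ge1$ we set
\[
\Err_k=\inf_{\text{protocols}}\ \sup_{P\in\F}\big(\E_P(\hat\theta-\theta(P))^2\big)^{1/2}.
\]
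We refer to the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $\F$ is convex and $\theta:\F\to\mathbb R$ is affine.
\item $\F$ is weakly closed and $\theta$ is weakly continuous on $\F$.
\item $\mu\otimes\nu\in\F$.
\end{enumerate}

For nonnegative integrable functions, $h^2(a,b)=\int(\sqrt a-\sqrt b)^2$, and we use the same notation for the corresponding measures. Recall that
\begin{align}\label{eq:lecam}
h^2(a,b)\le\int\frac{(a-b)^2}{a+b}\le2h^2(a,b),
\end{align}
with $0/0=0$. Suppose an observation has density $a$ or $b$, and the respective targets are $\theta_a$ and $\theta_b$. Integrating $|\theta_a-\theta_b|\le|\hat\theta-\theta_a|+|\hat\theta-\theta_b|$ against $\sqrt{ab}$ and applying the Cauchy--Schwarz inequality gives the two-point bound
\begin{align}\label{eq:twopoint}
\max_{v\in\{a,b\}}\big(\E_v(\hat\theta-\theta_v)^2\big)^{1/2}\ge\frac{|\theta_a-\theta_b|}{2}\Big(1-\frac{h^2(a,b)}2\Big).
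\end{align}

For a coupling $P$, let $T_Pf(y)=\E_P[f(X)\mid Y=y]$. If $f$ is a probability density with respect to $\mu$, then $T_Pf$ is the density of $(f\mu)P_{Y|X}$ with respect to $\nu$. For $f\ge0$, let $\Ent f=\E_\mu[f\ln f]-\E_\mu f\ln\E_\mu f$. The precise meaning of~\eqref{eq:Delta} is that $\Delta(P,Q)$ is the least number $\Delta\ge0$ such that
\begin{align}\label{eq:Deltadef}
h^2(T_Pf,T_Qf)\le\Delta^2\Ent f
\end{align}
for all bounded $f\ge0$. Both sides are homogeneous of degree one in $f$. By truncation, \eqref{eq:Deltadef} extends to all $f\ge0$ of finite entropy. We write $\|\cdot\|$ for the operator norm from $L^2(\mu)$ to $L^2(\nu)$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Delta^2$ is jointly convex, and $\|T_P-T_Q\|/\sqrt2\le\Delta(P,Q)\le2$.
\item Under (A1), $\omega(\lambda\delta)\le\min\{\lambda^2,\sqrt2\lambda\}\,\omega(\delta)$ for all $\lambda\ge1$.
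\item $\Pi(\mu,\nu)$ is weakly compact, and $P\mapsto\E_P[f(X)g(Y)]$ is weakly continuous on it for all bounded measurable $f,g$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:basic}.
\end{proof}
In particular, under (A1) the oscillation of $\theta$ over $\F$ satisfies
\begin{align}\label{eq:osc}
\sup_{\F}\theta-\inf_{\F}\theta=\omega(2)\le\sqrt{8k}\;\omega(k^{-1/2}).
\end{align}

\section{Estimating a linear functional}\label{s:general}
We first construct the estimator, and then show that no protocol does much better.

\subsection{Index estimator}
Imagine that Alice could supply about $w_j$ samples with density $f_j$, for $j=1,\dots,m$, at a total price of $\sum_jw_j\Ent f_j$. Bob could apply a function $g_j$ to each matching sample and add up the results. The next lemma provides one such design that works for the whole family.

\begin{lemma}\label{lem:design}
Assume (A1) and (A2). Let $B>0$ and suppose that $\Omega=\omega(B^{-1/2})>0$. Then there are finitely many bounded densities $f_j$, bounded functions $g_j$ and weights $w_j\ge0$, and a number $g_0$, such that $\sum_jw_j\Ent f_j=B$ and, for all $P\in\F$,
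\begin{align}
\Big|g_0+\sum_jw_j\E_P[f_j(X)g_j(Y)]-\theta(P)\Big|&\le\Omega,\label{eq:bias}\\
\sum_jw_j\E_P[f_j(X)g_j(Y)^2]&\le4\Omega^2.\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
By compactness, $\Omega<\infty$. For a nonconstant bounded density $f$ and a bounded function $g$, define on $\F\times\F$
\begin{align*}
\Gamma_{f,g}(P,Q)=\theta(P)-\theta(Q)-\frac{B}{\Ent f}\int\Big[g\,(T_Pf-T_Qf)-\frac{g^2}{4\Omega}(T_Pf+T_Qf)\Big]d\nu.
\end{align*}
This function is affine, and it is continuous by Lemma~\ref{lem:basic}(iii). Fix $(P,Q)$ and put $r^2=B\Delta^2(P,Q)$. With the choice $g=2\Omega\,(T_Pf-T_Qf)/(T_Pf+T_Qf)$, the integral is at least $\Omega\,h^2(T_Pf,T_Qf)$, by~\eqref{eq:lecam}. Optimizing over $f$ and using Lemma~\ref{lem:basic}(ii),
\[
\inf_{f,g}\Gamma_{f,g}(P,Q)\le\Omega\max\{1,r^2\}-\Omega r^2\le\Omega .
\]
Hence the open sets $\{\Gamma_{f,g}<2\Omega\}$ cover the compact set $\F\times\F$. Choose a finite subcover, indexed by $(f_j,g_j)$ for $j=1,\dots,m$. The image of $\F\times\F$ under $(\Gamma_{f_j,g_j})_{j\le m}$ is a compact convex set that misses $[2\Omega,\infty)^m$. A separating hyperplane gives a probability vector $(\lambda_j)$ with
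\[
\sum_j\lambda_j\Gamma_{f_j,g_j}(P,Q)\le2\Omega\qquad\text{for all }P,Q\in\F.
\]
Set $w_j=\lambda_jB/\Ent f_j$. Taking $P=Q$ gives~\eqref{eq:var}. Dropping the nonnegative terms in $g_j^2$ shows that $\theta(P)-\sum_jw_j\E_P[f_jg_j]$ has oscillation at most $2\Omega$ over $\F$. Taking $g_0$ to be the midpoint of its range gives~\eqref{eq:bias}.
\end{proof}

A single index is enough to implement this design. Let $k\ge8$, apply the lemma with $B=k/8$, and put $K=2^{k/2}$. Using the seed, the parties cut the sample stream into $2^k-1$ consecutive blocks. For each block they draw independent counts $N_j\sim\mathrm{Poisson}(w_j)$. The block has $\sum_jN_j$ samples, of which $N_j$ carry the label $j$. Writing $j(i)$ for the label of sample $i$, associate with the block the numbers
\[
\Lambda=\prod_if_{j(i)}(X_i),\qquad G=g_0+\sum_ig_{j(i)}(Y_i).
\]
Alice marks each block independently with probability $\Lambda\ind\{\Lambda\le K\}/K$. She sends the index $J$ of the first marked block, or $J=0$ if there is none. This takes exactly $k$ bits. Bob outputs the value of $G$ on block $J$. If $J=0$, he outputs $\theta(P_*)$ for some fixed $P_*\in\F$.

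\begin{theorem}\label{thm:upper}
Under (A1) and (A2), $\Err_k\le13\,\omega(k^{-1/2})$ for every $k\ge1$. The bound is attained by a protocol with fixed message length that reads finitely many samples for each value of the seed.
\end{theorem}
\begin{proof}
Write $\omega_k=\omega(k^{-1/2})$. By~\eqref{eq:osc}, the constant estimate $\theta(P_*)$ has squared error at most $8k\omega_k^2$. This settles the cases $k\le7$ and $\omega_k=0$. Otherwise we use the index estimator, for which $\Omega=\omega(\sqrt{8/k})\le4\omega_k$.

Consider one block, and tilt its law by $\Lambda$. Since $\Lambda$ has conditional mean one given the counts, the counts keep their Poisson law. Given the counts, the samples are independent, and a sample with label $j$ has law $f_j(x)P(dx,dy)$. Under the tilted law, $G-g_0$ is therefore a compound Poisson sum, with mean $\sum_jw_j\E_P[f_jg_j]$ and variance $\sum_jw_j\E_P[f_jg_j^2]$. Hence
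\[
\E[\Lambda\,(G-\theta(P))^2]\le5\Omega^2,\qquad\E[\Lambda\ln\Lambda]=B .
\]
Since $t\ln t\ge-1/e$ and $k\ge8$,
\[
\E[\Lambda\ind\{\Lambda>K\}]\le\frac{B+1/e}{\ln K}\le\frac12 .
\]
So a block is marked with probability at least $1/(2K)$, and the law of a marked block has density at most $2\Lambda$ with respect to the original law. The blocks are i.i.d., so conditionally on $J\ne0$ the mean squared error is at most $10\Omega^2\le160\omega_k^2$. Moreover,
\[
\Pr(J=0)\le\exp\Big(-\frac{2^k-1}{2K}\Big)\le\exp(-2^{k/2-2})\le\frac1k .
\]
The total mean squared error is thus at most $168\omega_k^2\le(13\omega_k)^2$.
\end{proof}

\subsection{Converse}
A general encoder creates dependence among the samples, so that what Bob learns from one sample affects how he should read the others. The following inequality limits what can be gained in this way, provided both laws have an independent component.

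\begin{theorem}\label{thm:tensor}
Let $P,Q\in\Pi(\mu,\nu)$ satisfy $P,Q\ge\alpha\,\mu\otimes\nu$ for some $\alpha>0$. Let $n\le\infty$, and let $W$ be a random element of a Polish space, generated from $X^n$ by a kernel that is the same under both laws. Then
\[
h^2(P_{WY^n},Q_{WY^n})\le\frac{\pi^2}{4\alpha^2}\,\Delta^2(P,Q)\,I(X^n;W).
\]
\end{theorem}
The proof is given in Subsection~\ref{ss:tensorproof}. Convexity supplies the independent component at the price of a constant factor.

\begin{theorem}\label{thm:lower}
Under (A1) and (A3), $\Err_k\ge\frac1{13}\,\omega(k^{-1/2})$ for every $k\ge1$.
\end{theorem}
\begin{proof}
Take $P,Q\in\F$ with $\Delta^2(P,Q)\le1/k$. The laws $P'=\frac34\mu\otimes\nu+\frac14P$ and $Q'=\frac34\mu\otimes\nu+\frac14Q$ belong to $\F$, and $\Delta^2(P',Q')\le1/(4k)$ by convexity. For any $k$-bit protocol, $W=(R,M)$ satisfies $I(X^\infty;W)\le H(M\mid R)\le k\ln2$. By Theorem~\ref{thm:tensor} with $\alpha=3/4$, the two laws of Bob's view have $h^2\le\pi^2\ln2/9<0.762$. Now~\eqref{eq:twopoint} shows that the error is at least
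\[
\frac{|\theta(P)-\theta(Q)|}{8}\,(1-0.381)\ge\frac{|\theta(P)-\theta(Q)|}{13}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:floor}
Under (A1) and (A3), $\Err_k\ge(\sup_\F\theta-\inf_\F\theta)/(37\sqrt k)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with~\eqref{eq:osc}.
\end{proof}

The next corollary is the analogue of the fact that about $1/h^2(P,Q)$ samples are needed to distinguish two laws.
\begin{corollary}
Let $P\ne Q$ be couplings of $\mu$ and $\nu$ with $P,Q\ge\alpha\,\mu\otimes\nu$. The least $k$ for which a $k$-bit protocol distinguishes them, with both error probabilities at most $1/4$, lies between $\alpha^2/(7\Delta^2(P,Q))$ and $C/\Delta^2(P,Q)$.
\end{corollary}
\begin{proof}
Such a protocol makes the total variation distance between Bob's views at least $1/2$, and hence makes $h\ge1/2$. Theorem~\ref{thm:tensor} gives the lower bound. For the upper bound, consider the family $P_t=\frac{1+t}2P+\frac{1-t}2Q$, $|t|\le1$, with $\theta(P_t)=t$. By~\eqref{eq:lecam}, $\Delta(P_s,P_t)\ge|s-t|\Delta(P,Q)/4$. Theorem~\ref{thm:upper} gives an estimator with error at most $52/(\Delta(P,Q)\sqrt k)$, and Bob decides according to its sign.
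\end{proof}

\begin{remark}
The exponentially small errors in~\cite{HS} occur in additive noise families, which are not convex. Assumption (A3) cannot be dropped either. Let $X$ be uniform modulo $2^k$, and let $Y=X+Z$ modulo $2^k$, with $Z\sim\mathrm{Bernoulli}(\theta)$ independent of $X$ and $\theta\in[0,1]$. This family satisfies (A1) and (A2). In the manner of K\"orner and Marton~\cite{KM}, Alice sends the sum of $2^k-1$ samples modulo $2^k$. Bob recovers $\sum_iZ_i$ and attains an error of order $2^{-k/2}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:tensor}}\label{ss:tensorproof}
We may assume that $\alpha<1$ and that $I=I(X^n;W)$ is finite. We may also assume $n<\infty$. Indeed, if $n=\infty$, we apply the finite case to the first $n'$ samples, treating Alice's other samples as part of her kernel. We then let $n'\to\infty$, and use the convergence of the Hellinger distance along increasing $\sigma$-fields.

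Let $P_t=\frac{1+t}2P+\frac{1-t}2Q$. We fix $t\in(-1,1)$, work under $P_t$, and bound the Fisher information of $(W,Y^n)$ about $t$. The score of one pair is the bounded function $S=\frac12\,d(P-Q)/dP_t$. Write $S_i=S(X_i,Y_i)$. We exchange Alice's samples for Bob's one at a time, setting
\[
U_i=(W,Y^{i-1},X_{i+1}^n),\qquad Z_i=\E\Big[\sum_{j\le i}S_j\,\Big|\,W,Y^i,X_{i+1}^n\Big].
\]
Then $Z_0=0$, and $Z_n$ is the score of $(W,Y^n)$. Note that $Z_{i-1}$ is a function of $(U_i,X_i)$. Given $X_i$, the variable $Y_i$ is independent of $W$ and all the other pairs. Therefore
\begin{align}\label{eq:recursion}
Z_i=\E[Z_{i-1}+S_i\mid U_i,Y_i].
\end{align}

\paragraph{One exchange.}
Write $P_t=\alpha\,\mu\otimes\nu+(1-\alpha)P'$, where $P'$ is a coupling. Condition on $U_i=u$, and let $\|\cdot\|_u$ be the conditional $L^2$ norm. Since $I(U_i;X_i)\le I<\infty$, the conditional law of $X_i$ has a density $f=f_u$ with respect to $\mu$, of finite entropy for almost every $u$. The conditional law of $(X_i,Y_i)$ is $f(x)P_t(dx,dy)$. Decompose $Z_{i-1}=m+\phi(X_i)$, where $m$ is the conditional mean. By~\eqref{eq:recursion}, $Z_i=m+\bar\phi(Y_i)+s(Y_i)$, where
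\[
\bar\phi=\frac{(1-\alpha)\,T_{P'}(f\phi)}{T_{P_t}f},\qquad s=\frac{T_Pf-T_Qf}{2\,T_{P_t}f}.
\]
Both functions have conditional mean zero. Since $T_{P_t}f\ge(1-\alpha)T_{P'}f$ and $(T_{P'}(f\phi))^2\le T_{P'}f\cdot T_{P'}(f\phi^2)$, we have $\|\bar\phi\|_u^2\le(1-\alpha)\|\phi\|_u^2$. By the Cauchy--Schwarz inequality,
\begin{align}
\|Z_i\|_u^2&\le m^2+\big(\sqrt{1-\alpha}\,\|\phi\|_u+\|s\|_u\big)^2\notag\\
&\le m^2+\|\phi\|_u^2+\frac{\|s\|_u^2}{\alpha}=\|Z_{i-1}\|_u^2+\frac{\|s\|_u^2}\alpha .\label{eq:step}
\end{align}
Thus the information accumulated so far is not amplified. To bound the new term, put $a=T_Pf$ and $b=T_Qf$. Then
\[
(\sqrt a+\sqrt b)^2\le\big((1+t)a+(1-t)b\big)\Big(\frac1{1+t}+\frac1{1-t}\Big)=\frac{4\,T_{P_t}f}{1-t^2},
\]
and so
\[
\|s\|_u^2=\int\frac{(a-b)^2}{4\,T_{P_t}f}\,d\nu\le\frac{h^2(a,b)}{1-t^2}\le\frac{\Delta^2(P,Q)\Ent f_u}{1-t^2}.
\]
Averaging~\eqref{eq:step} over $u$ and summing over $i$ gives
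\begin{align}\label{eq:fishersum}
\E Z_n^2\le\frac{\Delta^2(P,Q)}{\alpha(1-t^2)}\sum_{i=1}^nI(U_i;X_i).
\end{align}

\paragraph{The total cost.}
Since $T_{P_t}f=\alpha+(1-\alpha)T_{P'}f$, convexity and data processing give $I(U_i;Y_i)\le(1-\alpha)I(U_i;X_i)$. The pairs are independent, so the chain rule yields
\[
\alpha I(U_i;X_i)\le I(U_i;X_i)-I(U_i;Y_i)=I(W;Y^{i-1},X_i^n)-I(W;Y^i,X_{i+1}^n).
\]
The right side telescopes to $I(W;X^n)-I(W;Y^n)\le I$. By~\eqref{eq:fishersum}, the Fisher information of $(W,Y^n)$ at $t$ is at most $\Delta^2(P,Q)\,I/(\alpha^2(1-t^2))$.

\paragraph{Integration.}
Let $p_t$ be the density of $(W,Y^n)$ under $P_t$ with respect to its law under $P_0$. It is a polynomial in $t$, positive on $(-1,1)$, and $4\|\partial_t\sqrt{p_t}\|_2^2$ is the Fisher information. By Minkowski's inequality,
\[
\|\sqrt{p_1}-\sqrt{p_{-1}}\|_2\le\frac{\Delta(P,Q)\sqrt I}{2\alpha}\int_{-1}^1\frac{dt}{\sqrt{1-t^2}}=\frac{\pi}{2\alpha}\,\Delta(P,Q)\sqrt I .
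\]
This proves the theorem.\qed

\section{Estimating a correlation with arbitrary marginals}\label{s:corr}
We now take real $X$ and $Y$, the family $\F=\Pi(\mu,\nu)$, and $\theta(P)=\E_PXY$. This is the largest family with the given marginals. Let $F_X^{-1}$ be the quantile function of $X$, and define
\[
x_i=F_X^{-1}(1-2^{-i-1})-F_X^{-1}(2^{-i-1}),\qquad i\ge1 .
\]
Define $y_j$ in the same way from $Y$, and put $x_i=y_i=0$ for $i\le0$. Both sequences are nondecreasing. With $\kappa=\lfloor\log k\rfloor$, let
\begin{align*}
\Sigma_k^-&=\sum_{i\ge1}2^{-i}x_i\Big(\sum_{j=i-k+1}^{i}y_j^2\Big)^{1/2},\\
\Sigma_k^+&=\sup_\gamma\ \sum_{i\ge1}2^{-i}x_i\Big(\sum_{j=i}^{i+\kappa}\gamma_{ij}\,2^{i-j}y_j^2\Big)^{1/2},
\end{align*}
where the supremum is over arrays $\gamma_{ij}\ge0$ with $\sum_i\gamma_{ij}\le1$ for every $j$. The first sum accounts for pairs in which Alice's value is the rarer one, and the second for pairs in which Bob's is.

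\begin{theorem}\label{thm:corr}
If $X$ and $Y$ are integrable and $\sum_i2^{-i}x_iy_i<\infty$, then for every $k\ge1$,
\[
\Err_k\asymp\frac{\Sigma_k^-+\Sigma_k^+}{\sqrt k},
\]
with constants that depend neither on $k$ nor on the marginals.
\end{theorem}
We give some consequences before the proof.

\begin{example}[One party holds a sign]\label{ex:sign}
If $Y$ is uniform on $\{\pm1\}$, then $y_j=2$ for all $j\ge1$, and
\[
\Err_k\asymp\sum_i2^{-i}x_i\min\{1,\sqrt{i/k}\}.
\]
The error is $O(k^{-1/2})$ exactly when $\sum_i2^{-i}x_i\sqrt i<\infty$, which is only slightly stronger than integrability of $X$. For instance, let $X=\pm2^n$ with probability $2^{-n-1}$ each, and $X=0$ otherwise. Then $\Err_k\asymp\min\{1,\sqrt{n/k}\}$, whereas the guarantee based on the central limit theorem is of order $\sqrt{\Var X/k}=\sqrt{2^n/k}$.

If instead Alice holds the sign, the error is $O(k^{-1/2})$ exactly when $\Var Y<\infty$. Necessity follows by taking $\gamma_{1j}=1$ for all $j$, and sufficiency follows from Corollary~\ref{cor:moments} below.
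\end{example}

\begin{example}[Pareto tails]
Suppose $x_i\asymp2^{i/a}$ and $y_j\asymp2^{j/b}$, with $a,b>0$ and $1/a+1/b<1$. Here constants may depend on the marginals. Then $\Sigma_k^-\asymp1$, and $(\Sigma_k^+)^2\asymp\sum_{\ell=0}^\kappa2^{\ell(2/b-1)}$. For the latter, use $\gamma_{ij}\le1$ in one direction and $\gamma_{1j}=1$ in the other. Hence, for $k\ge2$,
\[
\Err_k^2\asymp\begin{cases}1/k,&b>2,\\(\log k)/k,&b=2,\\k^{-2(1-1/b)},&b<2.\end{cases}
\]
If $b\le2$ then $a>2$, so reversing the direction of the link restores the rate $1/k$.
\end{example}

\begin{corollary}\label{cor:moments}
Let $p,q\in[1,\infty]$ with $1/p+1/q\le1$. Up to constants depending on $p$ and $q$, the supremum of $\Err_k$ over all marginals with $\|X\|_p\le1$ and $\|Y\|_q\le1$ is $k^{-\min\{1/2,\,1-1/q\}}$ if $p>1$, and is $1$ if $p=1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{apn:moments}.
\end{proof}

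\subsection{Proof of Theorem~\ref{thm:corr}: upper bound}
We begin with reductions that serve for both bounds. Subtracting medians changes $\theta$ by a known constant, so assume $F_X^{-1}(1/2)=F_Y^{-1}(1/2)=0$. By the randomized probability integral transform, each party can produce a uniform variable such that $X=F_X^{-1}(U)$ and $Y=F_Y^{-1}(V)$. Conversely, $U$ and $V$ determine $X$ and $Y$. So we may assume that the parties observe an arbitrary coupling of uniform variables $U,V$ on $(0,1)$.

For $i\ge1$, let $A_i=\{2^{-i-1}<\min(U,1-U)\le2^{-i}\}$, and define $B_j$ in the same way from $V$. Then $\Pr(A_i)=2^{-i}$, and $|X|\le x_i$ on $A_i$. Under any coupling, the cells $A_i\times B_j$ with $\max(i,j)=n$ contribute at most $2^{1-n}x_ny_n$ to $\E|XY|$. Thus $\theta$ is a uniform limit of functionals that are continuous by Lemma~\ref{lem:basic}(iii). Assumptions (A1)--(A3) hold, and by~\eqref{eq:main} it remains to evaluate $\omega(k^{-1/2})$.

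Let $\Delta^2(P,Q)\le1/k$, and put $H=T_P-T_Q$ and $T=T_P+T_Q$. Suppose $0\le u\le\ind_A$ and $L>0$. Then
\[
\Ent(1+Lu)\le\E[(1+Lu)\ln(1+Lu)-Lu]\le L\ln(1+L)\E u .
\]
We apply~\eqref{eq:Deltadef} and~\eqref{eq:lecam} to $f=1+Lu$. Splitting a signed function into its positive and negative parts, we obtain
\begin{align}\label{eq:local}
\int\frac{(Hu)^2}{2/L+T\ind_A}\,d\nu\le\frac{4\ln(1+L)\Pr(A)}{k}\qquad\text{whenever }|u|\le\ind_A .
\end{align}
Let $u_i=X\ind_{A_i}/x_i$, $v_j=Y\ind_{B_j}/y_j$ and $r_{ij}=\int v_j\,Hu_i\,d\nu$. Then
\begin{align}\label{eq:rsum}
\theta(P)-\theta(Q)=\sum_{i,j}x_iy_jr_{ij},\qquad|r_{ij}|\le(P+Q)(A_i\times B_j).
\end{align}
The series converges absolutely, so we may restrict both indices to a finite range $\{1,\dots,n\}$. We split the sum into three parts.

\paragraph{The terms $j<i$.}
Put $s_{ij}=(P+Q)(A_i\times B_j)+2^{j-2i+1}$, so that $\sum_{j<i}s_{ij}\le4\cdot2^{-i}$. If $i-\ell\le j<i$, then $\int_{B_j}(2\cdot4^{-\ell}+T\ind_{A_i})\,d\nu\le s_{ij}$. The Cauchy--Schwarz inequality on each $B_j$, together with~\eqref{eq:local} for $L=4^\ell$, gives
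\begin{align}\label{eq:partial}
\sum_{i-\ell\le j<i}\frac{r_{ij}^2}{s_{ij}}\le C\,2^{-i}\,\frac{\min\{\ell,k\}}{k}.
\end{align}
For $\ell>k$ we have simply used $|r_{ij}|\le s_{ij}$. Since $y_{i-\ell}$ is nonincreasing in $\ell$, summation by parts yields
\[
\sum_{j<i}y_j|r_{ij}|\le\Big(\sum_{j<i}s_{ij}\Big)^{\frac12}\Big(\sum_{j<i}y_j^2\frac{r_{ij}^2}{s_{ij}}\Big)^{\frac12}\le C\,2^{-i}\Big(\frac1k\sum_{\ell=1}^ky_{i-\ell}^2\Big)^{\frac12}.
\]
These terms therefore contribute at most $C\Sigma_k^-/\sqrt k$.

\paragraph{The terms $j>i+\kappa$.}
By~\eqref{eq:rsum} and the monotonicity of $x_i$, these contribute at most $2\sum_j2^{-j}x_{j-\kappa}y_j$. The choice $\gamma_{i,i+\kappa}=1$ shows that this is at most $2^{1-\kappa/2}\Sigma_k^+\le3\Sigma_k^+/\sqrt k$.

\paragraph{The band $i\le j\le i+\kappa$.}
Consider the matrix $m_{ij}=2^{(i+j)/2}r_{ij}$. The functions $2^{i/2}u_i$ are orthogonal and have norm at most one, and so do the functions $2^{j/2}v_j$. By Lemma~\ref{lem:basic}(i), $m$ has operator norm at most $\sqrt{2/k}$. Also, \eqref{eq:partial} and~\eqref{eq:rsum} give, for $\ell\ge1$,
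\[
|m_{i,i-\ell}|\le C\,2^{-\ell/2}\sqrt{\ell/k},\qquad|m_{i,i+\ell}|\le2^{1-\ell/2}.
\]
The operator norms of the diagonals outside the band thus add up to at most $C/\sqrt k$. Hence the restriction $m'$ of $m$ to the band also has norm at most $C/\sqrt k$.

Put $b_j=2^{-j/2}y_j$ and $z=m'b$. The band contributes $\sum_i2^{-i/2}x_iz_i$. For any set $I$ of rows, the entries $(z_i)_{i\in I}$ depend only on the $b_j$ with $j\in I+\{0,\dots,\kappa\}$. Therefore
\[
\sum_{i\in I}z_i^2\le\frac Ck\sum_{j\in I+\{0,\dots,\kappa\}}b_j^2 .
\]
We use the supply--demand theorem~\cite{Gale}: in a finite bipartite graph, nonnegative demands on one side can be met from supplies on the other, provided the total demand of every set is at most the total supply of its neighbors. It gives $\gamma_{ij}\ge0$ with $\sum_i\gamma_{ij}\le1$ and $z_i^2\le(C/k)\sum_{j=i}^{i+\kappa}\gamma_{ij}b_j^2$. So the band contributes at most $C\Sigma_k^+/\sqrt k$, and the upper bound follows.

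\subsection{Proof of Theorem~\ref{thm:corr}: lower bound}
Call an array $(s_{ij})_{i,j\ge1}$ \emph{admissible} if it is nonnegative and finitely supported, with $\sum_js_{ij}\le2^{-i}$ and $\sum_is_{ij}\le2^{-j}$.

\begin{lemma}\label{lem:hard}
Let $s$ and $t$ be admissible, and suppose that
\begin{align}\label{eq:budget}
\sum_{j>i-\ell}t_{ij}\le\frac{\ell\,2^{-i}}k\qquad\text{for all }i,\ell\ge1 .
\end{align}
Then $\omega(k^{-1/2})\ge c\sum_{i,j}x_iy_j\sqrt{s_{ij}t_{ij}}$.
\end{lemma}
\begin{proof}
Let $\sigma$ and $\sigma'$ be the signs of $U-\frac12$ and $V-\frac12$, and let $\lambda_{ij}$ be the uniform probability measure on $A_{i+1}\times B_{j+1}$. The measure
\[
\tfrac12\,\mu\otimes\nu+\tfrac18\sum_{i,j}(s_{ij}+t_{ij})\lambda_{ij}
\]
has marginals bounded by the uniform law. Add a nonnegative measure to make it a coupling $\bar P$, and set
\[
P,Q=\bar P\pm\tfrac14\sum_{i,j}\sqrt{s_{ij}t_{ij}}\;\sigma\sigma'\lambda_{ij}.
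\]
These are couplings, because $\sqrt{st}\le(s+t)/2$ and the signs are balanced in each cell. Since $\E[\sigma X\mid A_{i+1}]\ge x_i/2$, and likewise for $Y$,
\[
\theta(P)-\theta(Q)\ge\tfrac18\sum_{i,j}x_iy_j\sqrt{s_{ij}t_{ij}} .
\]
By Lemma~\ref{lem:basic}(ii), it suffices to show that $\Delta^2(P,Q)\le C/k$.

Let $f$ be a bounded density, and put $f_i=\E[f\mid A_{i+1}]$ and $g_i=\E[\sigma f\mid A_{i+1}]$, so that $|g_i|\le f_i$. The function $\psi(v)=v\ln v-v+1$ is convex and nonnegative. Differentiating twice in $g_i$ shows that $\frac12[\psi(f_i+g_i)+\psi(f_i-g_i)]\ge\psi(f_i)+g_i^2/(2f_i)$. By Jensen's inequality on each half of $A_{i+1}$,
\begin{align}\label{eq:entlow}
\Ent f=\E\psi(f)\ge\sum_i2^{-i-1}\Big(\psi(f_i)+\frac{g_i^2}{2f_i}\Big).
\end{align}
The difference $T_Pf-T_Qf$ vanishes on $B_1$. On $B_{j+1}$ we have
\begin{align*}
|T_Pf-T_Qf|&=2^j\Big|\sum_i\sqrt{s_{ij}t_{ij}}\,g_i\Big|,\\
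T_Pf+T_Qf&\ge1+2^{j-1}\sum_is_{ij}f_i\ge2^{j-2}\sum_is_{ij}\big(f_i+2^{(i-j)/2}\big).
\end{align*}
The last step uses $2^j\sum_is_{ij}2^{(i-j)/2}\le1+\sum_{\ell\ge1}2^{-\ell/2}<4$, which follows from the column bound for $i\le j$ and the row bound for $i>j$. By~\eqref{eq:lecam} and the Cauchy--Schwarz inequality,
\[
h^2(T_Pf,T_Qf)\le2\sum_ig_i^2\sum_j\frac{t_{ij}}{f_i+2^{(i-j)/2}} .
\]
Fix $i$ with $f_i>0$, and let $\ell_0\ge1$ be the least integer with $2^{\ell_0/2}\ge f_i$. By~\eqref{eq:budget}, the inner sum is at most
\[
\frac{2^{-i}}k\Big(\frac{\ell_0}{f_i}+\sum_{\ell\ge\ell_0}(\ell+1)2^{-\ell/2}\Big)\le\frac{C\,2^{-i}\ln(e+f_i)}{k\,f_i}.
\]
Finally, $g_i^2\ln(e+f_i)/f_i$ is at most $Cg_i^2/f_i$ if $f_i\le2$, and at most $C\psi(f_i)$ if $f_i>2$. Comparison with~\eqref{eq:entlow} gives $h^2(T_Pf,T_Qf)\le(C/k)\Ent f$.
\end{proof}

We apply the lemma twice. Each time we keep finitely many rows, omit those with $D_i=0$, and then let the number of rows grow. First, for $\max\{0,i-k\}<j\le i$, take
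\[
t_{ij}=\frac{2^{-i-1}}k,\qquad s_{ij}=\frac{2^{-i-1}y_j^2}{D_i},\qquad D_i=\sum_{j=i-k+1}^iy_j^2 .
\]
Both arrays have row sums at most $2^{-i-1}$ and vanish for $i<j$, so they are admissible. Condition~\eqref{eq:budget} is clear, and the lemma gives $\omega(k^{-1/2})\ge c\Sigma_k^-/\sqrt k$. Second, given $\gamma$, take for $i\le j\le i+\kappa$
\[
s_{ij}=\gamma_{ij}2^{-j-1},\qquad t_{ij}=\frac{2^{-i-1}}{k}\cdot\frac{s_{ij}y_j^2}{D_i},\qquad D_i=\sum_{j=i}^{i+\kappa}s_{ij}y_j^2 .
\]
Then $s$ is admissible. The array $t$ has row sums $2^{-i-1}/k$ and column sums at most $2^{\kappa-j}/k\le2^{-j}$, so it is admissible and satisfies~\eqref{eq:budget}. The lemma gives $\omega(k^{-1/2})\ge c\sum_ix_i(2^{-i-1}D_i/k)^{1/2}$, and the supremum of this over $\gamma$ is a constant multiple of $\Sigma_k^+/\sqrt k$. This completes the proof of Theorem~\ref{thm:corr}.\qed

\section{Further Applications}\label{s:other}
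\subsection{Smooth Densities}
Let $\F$ consist of the densities $p$ on $[0,1]^{d_X}\times[0,1]^{d_Y}$ that have uniform marginals and satisfy $|p(z)-p(z')|\le\|z-z'\|_\infty^\beta$, where $0<\beta\le1$. Let $\theta$ be the value of $p$ at the center. All these densities are bounded by $2$, and (A1)--(A3) hold by the Arzel\`a--Ascoli theorem. In this subsection, constants may depend on $\beta$, $d_X$ and $d_Y$.

\begin{proposition}
For this problem, $\Err_k\asymp\big((\ln k)/k\big)^{\beta/(2\beta+d_Y)}$ for $k\ge2$.
\end{proposition}
\begin{proof}
Suppose $|\theta(P)-\theta(Q)|=\epsilon>0$, and let $r=(\epsilon/8)^{1/\beta}$. On the central cube of half-side $r$, the two densities differ by at least $\epsilon/2$, with constant sign. Taking $f$ uniform on Alice's side of this cube gives $\Delta^2(P,Q)\ge c\,r^{2\beta+d_Y}/\ln(1/r)$.

Conversely, for small $r$, compare the uniform density with $1+c\,r^\beta u(x)v(y)$. Here $u$ and $v$ have mean zero, are bounded by one and $C/r$-Lipschitz, equal one at the center, and vanish outside the central cubes of half-side $r$. Let $a=(2r)^{d_X}$. Then $\E e^{u^2\ln(1/a)}\le2$, so $u$ is sub-Gaussian with variance proxy $C/\ln(1/r)$. The Donsker--Varadhan inequality gives $(\E fu)^2\le C\Ent f/\ln(1/r)$ for every density $f$. By~\eqref{eq:lecam}, this pair has $\Delta^2\le C\,r^{2\beta+d_Y}/\ln(1/r)$. Solving $r^{2\beta+d_Y}/\ln(1/r)\asymp1/k$ and applying~\eqref{eq:main} completes the proof.
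\end{proof}
For $d_X=d_Y$ this is the one-way rate of Liu~\cite{Liu}, including its logarithm. In general the exponent depends only on the receiver's dimension.

\subsection{Bounded Communication and Interaction}
The central limit method of~\cite{HS} measures correlations $\E f(X)g(Y)$ of unit-variance features. The associated distance is $\|T_P-T_Q\|$. Let $\omega_2$ be the modulus~\eqref{eq:omega} with this distance in place of $\Delta$. Example~\ref{ex:sign} shows that relying on variances can cost exponentially many bits. The next result shows that the gap is at most exponential, even against interaction. A related exponential simulation by Gaussian inner products appears in~\cite{CGMS}.

Let $\Err_k^{\mathrm{int}}$ be Bob's minimax error over interactive protocols that always exchange at most $k$ bits, and that read finitely many samples for each value of the seed.

\begin{proposition}
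Under (A1)--(A3), for every $k\ge1$,
\[
\tfrac16\,\omega_2(2^{-k/2})\le\Err_k^{\mathrm{int}}\le19\,\omega_2(k^{-1/2}),
\]
and the upper bound is attained by a one-way protocol. Consequently, the error tends to zero uniformly over a collection of such problems as $k\to\infty$ if and only if $\omega_2(\delta)\to0$ uniformly over the collection as $\delta\to0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(i) and convexity, $\omega(\delta)\le\omega_2(\sqrt2\delta)\le\sqrt2\,\omega_2(\delta)$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, let $\|T_P-T_Q\|\le\delta=2^{-k/2}$, and let $P'$ and $Q'$ be the equal mixtures of $P$ and $Q$ with $\mu\otimes\nu$. On functions of mean zero, $T_{P'}$ and $T_{Q'}$ have norm at most $1/2$, and their difference has norm at most $\delta/2$. As in the tensorization of maximal correlation~\cite{Wit}, decompose $L^2(\mu^n)$ and $L^2(\nu^n)$ into orthogonal tensor products of constants and mean-zero functions. Both tensor powers respect this decomposition. On a summand with $\ell$ mean-zero factors, their difference has norm at most $\ell2^{1-\ell}\delta/2$. Hence $\|T_{P'}^{\otimes n}-T_{Q'}^{\otimes n}\|\le\delta/2$ for all $n$.

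For a fixed seed, the transcripts partition the inputs into at most $2^k$ rectangles $A\times B$. Under $P'$, Bob's view has density $\ind_B\,T_{P'}^{\otimes n}\ind_A$ on each transcript, and similarly under $Q'$. The $L^1$ distance between the two views is therefore at most
\[
\frac\delta2\sum_{A\times B}\sqrt{\mu^n(A)\nu^n(B)}\le\frac\delta2\,2^{k/2}=\frac12 .
\]
Averaging over the seed gives $h^2\le1/2$, and~\eqref{eq:twopoint} bounds the error below by $\frac3{16}|\theta(P)-\theta(Q)|$.
\end{proof}

\section{Conclusions}
Under (A1)--(A3), one-way estimation with unlimited samples obeys the same law as centralized estimation, once samples are replaced by bits and the Hellinger distance is replaced by $\Delta$. Up to an absolute constant, the hardest subproblem consists of two distributions, and the best message is the index of one block. For the correlation, the resulting modulus can be read off the quantiles of the marginals.

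Several questions remain. For interactive protocols our general bounds leave an exponential gap, and the separation in~\cite{Liu} shows that closing it requires a metric other than $\Delta$. Our estimator uses a shared seed, unlike those of~\cite{HS}, and we have not determined the minimax error without one. Finally, it would be useful to have a comparable theory for vector-valued functionals.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:basic}}\label{apn:basic}
(i) The function $h^2$ is jointly convex and $T_Pf$ is affine in $P$, so $\Delta^2$ is a supremum of convex functions. For a density $f$, we have $h^2(T_Pf,1)\le D(T_Pf\cdot\nu\,\|\,\nu)\le\Ent f$. The triangle inequality then gives $\Delta\le2$. For bounded $u$, take $f=1+\epsilon u$ in~\eqref{eq:Deltadef} and let $\epsilon\to0$. The terms of order $\epsilon^2$ give
\[
\tfrac14\|(T_P-T_Q)u\|_2^2\le\tfrac12\Delta^2(P,Q)\Var u .
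\]

(ii) Let $\Delta(P,Q)\le\lambda\delta$. By convexity, $P$ and $P+\lambda^{-2}(Q-P)$ are at distance at most $\delta$, which gives the factor $\lambda^2$. Next let $P_t=\frac{1+t}2P+\frac{1-t}2Q$. By~\eqref{eq:lecam}, $\Delta(P_t,P_{-t})\le\sqrt2\,t\,\Delta(P,Q)$ for $0\le t\le1$, while $\theta(P_t)-\theta(P_{-t})=t(\theta(P)-\theta(Q))$. Taking $t=1/(\sqrt2\lambda)$ gives the factor $\sqrt2\lambda$.

(iii) The set $\Pi(\mu,\nu)$ is tight and weakly closed, hence compact by Prokhorov's theorem. Approximate $f$ in $L^2(\mu)$ and $g$ in $L^2(\nu)$ by bounded continuous functions. Since the marginals are fixed, the Cauchy--Schwarz inequality shows that the resulting approximation of $\E_P[f(X)g(Y)]$ is uniform in $P$.

\subsection{Proof of Corollary~\ref{cor:moments}}\label{apn:moments}
For $u\in A_{i+1}$ we have $x_i\le|F_X^{-1}(u)|+|F_X^{-1}(1-u)|$. So the sequence $(x_i)$ has $p$-norm at most $4$ with respect to the probability weights $2^{-i}$. Likewise $(y_j)$ has $q$-norm at most $4$. H\"older's inequality gives
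\begin{align}\label{eq:holder}
\sum_i2^{-i}x_iy_{i+\ell}\le16\cdot2^{\ell/q}\qquad\text{for all }\ell\in\mathbb Z .
\end{align}
In particular, Theorem~\ref{thm:corr} applies.

\emph{Upper bounds.} We always have $\Err_k\le1$, which covers $p=1$. Let $p>1$. If $q=\infty$, replace $q$ by a finite value larger than $2$ that still satisfies $1/p+1/q\le1$. Bounding Euclidean norms by sums and using~\eqref{eq:holder},
\[
\Sigma_k^-\le16\sum_{\ell\ge0}2^{-\ell/q},\qquad\Sigma_k^+\le16\sum_{\ell=0}^\kappa2^{\ell(1/q-1/2)}.
\]
This proves the claim for $q\ne2$. If $q=2$ then $p\ge2$, and the Cauchy--Schwarz inequality with $\sum_i\gamma_{ij}\le1$ gives $\Sigma_k^+\le(\sum_i2^{-i}x_i^2)^{1/2}(\sum_j2^{-j}y_j^2)^{1/2}\le16$.

\emph{Lower bounds.} Two uniform signs give $\Err_k\ge ck^{-1/2}$. For $q<2$, let $X$ be a uniform sign, and let $Y=\pm2^{\kappa/q}$ with probability $2^{-\kappa-1}$ each and $Y=0$ otherwise. Then $y_{\kappa+1}=2^{1+\kappa/q}$, and the choice $\gamma_{1,\kappa+1}=1$ gives $\Sigma_k^+\ge ck^{1/q-1/2}$. For $p=1$, use Example~\ref{ex:sign} with $n=k$.

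\end{document}
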